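# Weak Supervision with Drifting Data and a Fixed Concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a drifting stream can be labeled, without ground truth, by weak labelers that err independently. Existing methods track the labelers' accuracies. With drift $\Delta$ per step, their error exceeds that of the optimal time-varying weighted majority by order $\Delta^{1/3}$, whatever causes the drift. We show that the cause matters. Suppose that the inputs and the labelers drift, while the concept stays fixed in a known class $\mathcal H$. Then a long stream can be labeled with excess error $\Theta(\Delta)$ if $\mathcal H$ has finite VC dimension, and only $\Theta(\Delta^{1/3})$ otherwise. The improvement is possible even though the concept is not identifiable and the accuracies cannot be tracked any better than before. For $T$ examples and classes of size $2^d\ge T^4$, the minimax excess error is of order $\min\{\Delta^{1/3},\,\Delta+(d\Delta/T)^{1/5}\}$ for all $\Delta\geq 1/T$. Our algorithm for the second expression needs no knowledge of the drift. The rate $\Delta$ is attainable online under finite Littlestone dimension, but finite VC dimension does not suffice. If the concept drifts, the rate returns to $\Delta^{1/3}$, even for a class of constant size.

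## 1 Introduction

Programmatic weak supervision and crowdsourcing produce labels by combining the votes of noisy sources. When the sources err independently, the best combination is a weighted majority whose weights depend on their accuracies (Nitzan and Paroush, 1982). These accuracies can be recovered from how often the sources agree.

Mazzetto et al. (2025) consider streams in which the accuracies drift, and estimate the current accuracies from an adaptively chosen window of votes. With drift $\Delta$ per step, the best window has length about $\Delta^{-2/3}$ and gives error about $\Delta^{1/3}$. They point out that their analysis treats three kinds of drift alike: a shift in the inputs, a change in the labelers, and a change in the concept being labeled. We ask: *does the source of the drift affect how well the stream can be labeled?*

Under the first two kinds of drift the concept is fixed, and one usually has a model class for it, since the labels are produced in order to train a model. It is not clear that this helps. The labelers' errors depend on the input, so the concept cannot be learned from the votes, even within a class of two functions. Moreover, tracking an accuracy is a Lipschitz regression problem, whose error is of order $\Delta^{1/3}$ even when the true labels are given.

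**Our Contributions.** We show that one can compete with the optimal weighted majority without estimating its weights. Any hypothesis under which the labelers appear independent and better than random disagrees with that majority at the same rate as the true concept does. The unknown majority is therefore the center of a small ball containing all such hypotheses, and any other center is equally good. To find one, it suffices to *test* hypotheses for independence. Evidence against a fixed hypothesis accumulates over the whole stream, whereas evidence about the current accuracies is confined to a window.

For long streams we obtain the following minimax rates (Theorem 6.2).

| Setting | Excess error |
|---|---|
| Only the votes are used | $\Delta^{1/3}$ |
| The concept drifts within $\mathcal H$ | $\Delta^{1/3}$ |
| Fixed concept, labels output after the stream | $\Delta$ for finite VC dimension, $\Delta^{1/3}$ otherwise |
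| Fixed concept, labels output online | $\Delta$ for finite Littlestone dimension, $\Delta^{1/3}$ for intervals |

We also determine the minimax rate at a finite horizon, up to constants (Theorem 6.1). The first row applies to every method that works from the votes alone, so no choice of window can match our algorithms.

## 2 Problem Statement

Let $y:\mathcal X\to\{\pm1\}$ be the unknown concept. At step $t=1,\dots,T$, with $T\ge3$, we observe an example $X_t\in\mathcal X$ and the votes $L_t\in\{\pm1\}^n$ of $n\ge3$ labelers. Let $D_t$ be the law of $(X_t,L_t)$. We ignore measurability issues, which do not arise when $\mathcal X$ is countable.

**Assumption 2.1.** The pairs $(X_t,L_t)$ are independent.

**Assumption 2.2.** For each $t$, the coordinates of $y(X_t)L_t$ are mutually independent.

**Assumption 2.3.** For a known $\tau\in(0,1/2)$, every accuracy $p_i(t)=\Pr(L_{t,i}=y(X_t))$ is at least $1/2+\tau$.

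Assumption 2.2 is the factorization in Appendix C of Mazzetto et al. (2025), on which the optimality of weighted majority rests. It places no restriction on how the errors depend on $X_t$. We write $\gamma=2\tau$ and $\theta_i(t)=2p_i(t)-1\geq\gamma$. If $\pi_\mu$ denotes the product law on $\{\pm1\}^n$ with mean $\mu$, then $y(X_t)L_t$ has law $P_t=\pi_{\theta(t)}$.

Let $\Delta_t$ be the total variation distance between $D_t$ and $D_{t+1}$, with $\Delta_T=0$. The stream *has drift at most $\Delta$* if $\frac1T\sum_t\Delta_t^2\le\Delta^2$. This includes the usual model in which every $\Delta_t\le\Delta$.

An odd rule $f:\{\pm1\}^n\to\{\pm1\}$ errs at step $t$ with probability $P_t(f=-1)$. The best such rule $f_t$ is the majority with log-odds weights, and its error is
$$\mathrm{OPT}_t=\tfrac12\sum_v\min\{P_t(v),P_t(-v)\}.$$
The *excess error* of labels $\hat y_1,\dots,\hat y_T$ is
$$\mathcal E=\frac1T\sum_{t=1}^T\Big(\Pr\big(\hat y_t\ne y(X_t)\big)-\mathrm{OPT}_t\Big).$$

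A *batch* algorithm sees the whole stream before labeling it, as when a training set is built. An *online* algorithm outputs $\hat y_t$ after seeing step $t$. Neither ever sees a true label. We write $R^{\rm batch}_T(\mathcal H,\Delta)\le R^{\rm online}_T(\mathcal H,\Delta)$ for the minimax excess errors over all $y\in\mathcal H$ and all streams that satisfy the assumptions and have drift at most $\Delta$.

The positive constants $C,c$, and those implicit in $\asymp$, depend only on $n$ and $\tau$. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for an arithmetic mean.

**Example.** Let $h(x)=h'(x)=1$ and $h(x')\neq h'(x')$, and fix a product law $P$. Let $(x',v)$ occur with probability $\min\{P(v),P(-v)\}$, and let $(x,v)$ occur with the rest of $P(v)$. Both hypotheses make the labelers independent, with the same accuracies, and they disagree with probability $2\,\mathrm{OPT}$. Hence no amount of data identifies the concept, and no algorithm has worst-case error below $\mathrm{OPT}$. The weighted majority thus remains the right benchmark when $\mathcal H$ is known.

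**Sources of Drift.** Since $D_t$ is a joint law of the example and the votes, the model covers both covariate shift and changing labelers. By *concept drift* we mean that $y$ is replaced by a sequence $y_t\in\mathcal H$, with the drift measured on the law of $(X_t,L_t,y_t(X_t))$.

## 3 Related Work

The closest works are those on drifting labelers in the model of Dawid and Skene (1979). Bonald and Combes (2016) and Fu et al. (2020) track the accuracies under a known drift bound, and Mazzetto et al. (2025) remove the need to know it. All three work from the votes, so the $\Delta^{1/3}$ lower bound of Theorem 6.2(c) applies to them.

With true labels, the optimal excess error under drift is of order $\Delta^{1/3}$ in the agnostic case and $\Delta^{1/2}$ in the realizable case (Bartlett, 1992; Barve and Long, 1997; Long, 1999). Ma et al. (2026) extend the latter rate, up to logarithms, to Massart noise. Weak labels are not Massart noise, since every labeler may be wrong on the same region.

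Several works use a model class without ground truth. Blum and Mitchell (1998) need the labeler's view to be conditionally independent of the model's view. Steinhardt and Liang (2016) need the model's loss to decompose over independent views. We assume nothing about how hypotheses and labelers are related.

Our algorithms combine some known ideas. Predicting against the worst plausible labeling appears in Balsubramani and Freund (2015), Arachie and Huang (2019), and Mazzetto et al. (2021), where plausibility comes from error bounds on the labelers. Scoring hypotheses by their compatibility with unlabeled data follows Balcan and Blum (2010), and Greenfeld and Shalit (2020) use the independence of residuals as a supervised loss. Our quadratic statistic and its multiscale use come from nonparametric testing (Ingster, 1993; Spokoiny, 1996). To our knowledge, the reduction from labeling to testing and the resulting rates are new.

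## 4 Preliminary Results

Pairwise agreements determine the accuracies once their sign is fixed. The following is a form of the triplet argument of Bonald and Combes (2017). Appendix A contains the proofs of all statements.

**Lemma 4.1.** Let $\theta\in[\gamma,1]^n$ and $\mu\in[-1,1]^n$ with $\mu_1\ge0$. If $|\mu_i\mu_j-\theta_i\theta_j|\le\epsilon$ for all $i\ne j$, then $\|\mu-\theta\|_\infty\le4\epsilon/\gamma^4$.

Applied to a window of votes, it gives the known rate, which we restate for the excess error.

**Proposition 4.2.** Given $\Delta\in[1/T,1]$, an online algorithm that reads only the votes attains $\mathcal E\le C\Delta^{1/3}$. This also holds under concept drift.

## 5 Algorithms

For any $h:\mathcal X\to\{\pm1\}$, let $P^h_t$ be the law of $h(X_t)L_t$ and let $\mu_t(h)$ be its mean. Define
$$\kappa_t(h)=P_t^h-\pi_{\mu_t(h)}\in\mathbb R^{2^n},\qquad \phi_t(h)=\mathbf 1\{\mu_{t,1}(h)<0\}.$$
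The vector $\kappa_t(h)$ measures how dependent the labelers would be if $h$ were the concept. The bit $\phi_t(h)$ records whether the first labeler would be worse than random. Both vanish at $h=y$.

**Lemma 5.1.** Let $K=5n2^{n/2}\gamma^{-4}$. For every $h$ and $t$,
$$e_t(h):=\Pr\big(f_t(L_t)\ne h(X_t)\big)\le \mathrm{OPT}_t+K|\kappa_t(h)|+\phi_t(h).$$

We cannot estimate $\kappa_t(h)$ well at a given time, but we only need its average size. A *$k$-block* is an interval of $2nk$ steps, divided into $2k$ groups of $n$ consecutive steps. Put $Z_t=h(X_t)L_t$. For the group $t+1,\dots,t+n$, let
$$\xi=\delta_{Z_{t+1}}-\delta_{(Z_{t+1,1},\,Z_{t+2,2},\,\dots,\,Z_{t+n,n})}\in\mathbb R^{2^n},$$
where $\delta_v$ is the point mass at $v$. Without drift, $\xi$ is an unbiased estimate of $\kappa_t(h)$. For a $k$-block $I$, let $A$ and $B$ be the averages of $\xi$ over its first and last $k$ groups. Our two test statistics are
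$$U_I(h)=\langle A,B\rangle,\qquad F_I(h)=\mathbf 1\big\{\operatorname{avg}_{t\in I}Z_{t,1}<\gamma/2\big\}.$$
We also set $\beta_k=e^{-k\gamma^2/8}$.

**Algorithm 1 (batch, finite $\mathcal H$).** Let $d=\ln(5T^2|\mathcal H|)$.

1. Call an integer $k\ge1$ *admissible* if $M_k=\lfloor T/(2nk)\rfloor\ge d$. For each such $k$, let $\bar U_k(h)$ and $\bar F_k(h)$ be the averages of the statistics over the first $M_k$ disjoint $k$-blocks.
2. Set $\zeta_k=\frac{2^n+8}{k}\sqrt{d/M_k}$ and $\zeta'_k=2\beta_k+d/M_k$. With maxima over admissible $k$ (zero if there is none), let
$$\mathrm{pen}(h)=2K\max_k\sqrt{(\bar U_k(h)-\zeta_k)_+}+2\max_k\,(\bar F_k(h)-\zeta_k')_+ .$$
3. Let $\mathrm{dist}(z,h)=\frac1{2T}\sum_t(1-z_th(X_t))$. Find $z\in[-1,1]^T$ minimizing $\max_{h\in\mathcal H}[\mathrm{dist}(z,h)-\mathrm{pen}(h)]$.
4. Output $\hat y_t=1$ with probability $(1+z_t)/2$, and $\hat y_t=-1$ otherwise.

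The algorithm does not use $\Delta$, and it tolerates a misspecified class. Let $\alpha_t(h)=\Pr(h(X_t)\ne y(X_t))$ and $\alpha(h)^2=\frac1T\sum_t\alpha_t(h)^2$.

**Theorem 5.2.** For every concept $y$ and every stream with drift at most $\Delta$, where $\Delta\ge1/T$, Algorithm 1 satisfies
$$\mathcal E\le C\left(\Delta+\Big(\frac{d\Delta}T\Big)^{1/5}+\sqrt{\frac dT}+\min_{h\in\mathcal H}\alpha(h)\right).$$
If $\mathcal H$ has VC dimension $\nu\geq1$ and contains $y$, a sample-splitting variant, which also does not use $\Delta$, satisfies this bound with $d=\nu\ln T$.

The online algorithm plays the game of step 3 with multiplicative weights (Freund and Schapire, 1999). The weights belong to the maximizing player, so they *grow* on plausible hypotheses that the algorithm has contradicted.

**Algorithm 2 (online, finite $\mathcal H$).** The inputs are $\Delta$ and a target $\rho\in[\Delta,1]$.

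1. Let $k$ and $j$ be the largest powers of two not exceeding $\min\{\rho/\Delta,1/\rho\}$ and $\rho^{-1/2}$, respectively. Let $m$ be the smallest power of two with $m\geq1/(k\rho^2)$.
2. Divide the stream into $m$-blocks, called *epochs*. Start with uniform weights $\lambda$ on $\mathcal H$.
3. During an epoch $J$, output $\hat y_t=\operatorname{sign}\sum_h\lambda(h)h(X_t)$, with $\operatorname{sign}0=1$.
4. At its end, let $\bar U_J(h)$ be the average of $U_I(h)$ over its $m/k$ disjoint $k$-blocks, and $\bar F_J(h)$ the average of $F_I(h)$ over its $m/j$ disjoint $j$-blocks. Multiply $\lambda(h)$ by $e^{g_J(h)}$ and normalize, where
$$g_J(h)=\rho\operatorname{avg}_{t\in J}\mathbf 1\{\hat y_t\ne h(X_t)\}-\tfrac1{24}\bar U_J(h)-\rho\bar F_J(h).$$

**Theorem 5.3.** Let $y\in\mathcal H$ and $d=1+\ln|\mathcal H|$, and let the drift be at most $\Delta>0$. With $\rho=\min\{1,\ \Delta+(d\Delta/T)^{1/5}+(d/T)^{1/3}\}$, Algorithm 2 satisfies $\mathcal E\le C\rho$. If $\mathcal H$ has Littlestone dimension $\nu\geq1$, a variant satisfies the same bound with $d=\nu\ln T$.

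**Computation and Memory.** Step 3 of Algorithm 1 is a linear program. For fixed $n$, both algorithms run in time polynomial in $T$ and $|\mathcal H|$. Algorithm 2 stores $O(2^n)$ numbers per hypothesis and no past examples.

## 6 Optimality

**Theorem 6.1.** For every integer $d\ge4\log_2T$ and every $\Delta\in[1/T,1]$,
$$\sup_{|\mathcal H|\le2^d}R_T^{\rm batch}(\mathcal H,\Delta)\asymp\min\left\{\Delta^{1/3},\ \Delta+\Big(\frac{d\Delta}{T}\Big)^{1/5}\right\}.$$
The same holds for $R_T^{\rm online}$ when $T\ge d\Delta^{-3/2}$.

The class begins to help at $T\approx d\Delta^{-2/3}$, and the error reaches its floor $\Delta$ at $T\approx d\Delta^{-4}$. For $\Delta=1/T$ and logarithmic $d$, the rate is $T^{-2/5}$ up to a logarithm. This is the rate for testing whether a Lipschitz function vanishes, while the votes alone give the rate $T^{-1/3}$ for estimating one.

**Theorem 6.2 (Main Result).** Let $|\mathcal H|\ge3$ and $\Delta\in(0,1]$. The following hold for all $T$ sufficiently large in terms of $\mathcal H$ and $\Delta$.

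- **(a)** $R_T^{\rm batch}(\mathcal H,\Delta)\asymp\Delta$ if $\mathcal H$ has finite VC dimension, and $R_T^{\rm batch}(\mathcal H,\Delta)\asymp\Delta^{1/3}$ otherwise.
- **(b)** $R_T^{\rm online}(\mathcal H,\Delta)\asymp\Delta$ if $\mathcal H$ has finite Littlestone dimension. For the class of intervals on $\mathbb R$, $R_T^{\rm online}(\mathcal H,\Delta)\asymp\Delta^{1/3}$.
- **(c)** For algorithms that read only the votes, the minimax excess error is $\asymp\Delta^{1/3}$, both batch and online.
- **(d)** Under concept drift, if $\mathcal H$ shatters three points, the minimax excess error is $\asymp\Delta^{1/3}$, both batch and online.

The lower bounds do not rely on a dependence between the errors and the label. One can append an independent uniform sign to each example and multiply the votes and all hypotheses by it. This gives an equivalent problem in which the label is balanced and independent of the errors.

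## 7 Conclusion

The different sources of drift are interchangeable for tracking accuracies, but not for labeling. A fixed concept in a VC class lowers the cost of drift from $\Delta^{1/3}$ to $\Delta$, and both rates are optimal.

**Limitations and Future Work.** Our guarantees concern the average error over the stream, and they measure the drift of the whole distribution, which can exceed that of the accuracies. The constants are exponential in $n$, and we have run no experiments. The online algorithm needs a bound on the drift, and we have shown it to be optimal only for $T\ge d\Delta^{-3/2}$. We have not characterized the classes that admit the rate $\Delta$ online. In particular, our results do not settle the case of thresholds on the line.

## A Deferred Proofs

The argument has four parts.

1. We prove the preliminary results and Lemma 5.1 (A.1).
2. We bound the test statistics on one block (A.2).
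3. We analyze the two algorithms (A.3 and A.4).
4. We construct the lower bounds and deduce the theorems of Section 6 (A.5 and A.6).

### A.1 From Independence to Disagreement

We repeatedly use the inequality $\|\pi_\mu-\pi_{\mu'}\|_1\le\|\mu-\mu'\|_1$.

*Proof of Lemma 4.1.* The number $\mu_1^2\mu_2\mu_3=(\mu_1\mu_2)(\mu_1\mu_3)$ is within $\epsilon$ of $\mu_1^2\theta_2\theta_3$ and within $2\epsilon$ of $\theta_1^2\theta_2\theta_3$. Hence $|\mu_1^2-\theta_1^2|\le3\epsilon/\gamma^2$. Since $\mu_1+\theta_1\ge\gamma$, we get $|\mu_1-\theta_1|\le3\epsilon/\gamma^3$. For $j\ne1$,
$$\theta_1|\mu_j-\theta_j|\le|\mu_j||\theta_1-\mu_1|+|\mu_1\mu_j-\theta_1\theta_j|\le4\epsilon/\gamma^3.\qquad\square$$

*Proof of Proposition 4.2.* Let $r=\lceil\Delta^{-2/3}\rceil$. For $t>r$, let $\hat C_{ij}$ be the average of $L_{s,i}L_{s,j}$ over the preceding $r$ steps. Since $\mathbb E L_{t,i}L_{t,j}=\theta_i(t)\theta_j(t)$ for $i\neq j$, the error $\epsilon_t=\max_{i\ne j}|\hat C_{ij}-\theta_i(t)\theta_j(t)|$ satisfies
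$$\mathbb E\epsilon_t\le C\Big(r^{-1/2}+\sum_{s=t-r}^{t-1}\Delta_s\Big).$$
Choose $\hat\theta\in[\gamma,1]^n$ minimizing $\max_{i\ne j}|\hat C_{ij}-\hat\theta_i\hat\theta_j|$, and apply the optimal rule for $\pi_{\hat\theta}$ to $L_t$. Its error is at most $\mathrm{OPT}_t+\|\pi_{\hat\theta}-P_t\|_1$, which is at most $\mathrm{OPT}_t+C\epsilon_t$ by Lemma 4.1. Thus $\mathcal E\le r/T+C(r^{-1/2}+r\Delta)\le C\Delta^{1/3}$. $\square$

*Proof of Lemma 5.1.* We may assume $\phi_t(h)=0$. Write $\mu=\mu_t(h)$, $\kappa=\kappa_t(h)$ and $\theta=\theta(t)$. Since $h^2=y^2=1$, for $i\ne j$ the mean of $v_iv_j$ under $P_t^h$ is $\theta_i\theta_j$. Under $\pi_\mu$ it is $\mu_i\mu_j$. Lemma 4.1 therefore applies with $\epsilon=\|\kappa\|_1\le2^{n/2}|\kappa|$, and
$$\|P_t^h-P_t\|_1\le\|\kappa\|_1+\|\mu-\theta\|_1\le K|\kappa|.$$
Because $f_t$ is odd, $e_t(h)=P_t^h(f_t=-1)$, while $\mathrm{OPT}_t=P_t(f_t=-1)$. $\square$

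### A.2 The Test Statistics

For an interval $I$, let $V_I=\sum_{t\in I}\Delta_t$. If disjoint $k$-blocks cover at least half of the stream, the Cauchy–Schwarz inequality gives
$$\operatorname{avg}_IV_I^2\le Ck^2\Delta^2.\tag{1}$$

**Lemma A.1.** Fix a function $h$ and a $k$-block $I$. Let $N=2^{n+3}$ and $0\le s\le k/8$. Omitting $h$ from the notation and averaging over $t\in I$, we have
$$\ln\mathbb Ee^{-sU_I}\le-\tfrac s4\operatorname{avg}|\kappa_t|^2+CsV_I^2+Ns^2/k^2,\tag{2}$$
$$\ln\mathbb Ee^{sU_I}\le Cs\operatorname{avg}(\alpha_t^2+\Delta_t^2)+Ns^2/k^2,\tag{3}$$
$$\operatorname{avg}\phi_t-\beta_k-CV_I^2\le\mathbb EF_I\le\beta_k+C\operatorname{avg}\alpha_t.\tag{4}$$

*Proof.* The vectors $A$ and $B$ are independent. Call their means $a$ and $b$. Since $|\xi|\le\sqrt2$, Hoeffding's lemma gives $\mathbb Ee^{\langle u,A-a\rangle}\le e^{|u|^2/k}$ for all $u$, and likewise for $B$.

Let $|s|\le k/8$. Integrating over $B$ and then applying Cauchy–Schwarz, we obtain
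$$\begin{aligned}\mathbb Ee^{sU_I}&\le e^{s\langle a,b\rangle+2s^2|a|^2/k}\ \mathbb Ee^{s\langle A-a,b\rangle+2s^2|A-a|^2/k}\\&\le e^{s\langle a,b\rangle+2s^2(|a|^2+|b|^2)/k}\Big(\mathbb Ee^{4s^2|A-a|^2/k}\Big)^{1/2}.\end{aligned}$$
With $g$ an independent standard Gaussian vector in $\mathbb R^{2^n}$,
$$\mathbb Ee^{4s^2|A-a|^2/k}=\mathbb Ee^{s\sqrt{8/k}\langle g,A-a\rangle}\le\mathbb Ee^{8s^2|g|^2/k^2}=(1-16s^2/k^2)^{-2^{n-1}}\le e^{2Ns^2/k^2}.$$
Therefore
$$\ln\mathbb Ee^{sU_I}\le s\langle a,b\rangle+\tfrac{|s|}4(|a|^2+|b|^2)+Ns^2/k^2.\tag{5}$$

For the group $t+1,\dots,t+n$, we have $\mathbb E\xi=P^h_{t+1}-\pi_{(\mu_{t+1,1},\dots,\mu_{t+n,n})}$. Hence $|\mathbb E\xi-\kappa_u|\le2(n+1)V_J$ whenever an interval $J$ contains both the group and the step $u$.

Taking $J=I$ gives $|a-b|\le CV_I$ and $|\kappa_t|^2\le|a|^2+|b|^2+CV_I^2$ for $t\in I$. Inequality (2) now follows from (5) and the identity $2\langle a,b\rangle=|a|^2+|b|^2-|a-b|^2$.

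Next, $\|P_t^h-P_t\|_1\le2\alpha_t$ implies $|\kappa_t|\le2(n+1)\alpha_t$. Taking $J$ to be the group itself gives $|\mathbb E\xi|^2\le C\operatorname{avg}_{t\in J}(\alpha_t^2+\Delta_t^2)$. By Jensen's inequality, $|a|^2+|b|^2\le C\operatorname{avg}_{t\in I}(\alpha_t^2+\Delta_t^2)$, so (3) follows from (5).

Finally, by Hoeffding's inequality, $\operatorname{avg}Z_{t,1}$ deviates from its mean by $\gamma/4$ in a given direction with probability at most $e^{-nk\gamma^2/16}\le\beta_k$. If $V_I\le\gamma/8$ and some $\phi_t=1$, that mean is at most $\gamma/4$, so $\mathbb EF_I\ge1-\beta_k$. If $\operatorname{avg}\alpha_t\le\gamma/8$, the mean is at least $3\gamma/4$, so $\mathbb EF_I\le\beta_k$. In the remaining cases, the corresponding side of (4) is trivial for $C=64/\gamma^2$. $\square$

### A.3 Proof of Theorem 5.2

Let $\rho=\Delta+(d\Delta/T)^{1/5}+\sqrt{d/T}$. We may assume $\rho\le1/(4n)$, as the claim is otherwise trivial. Let $z^*_t=f_t(L_t)$ be the labels of the optimal weighted majority.

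**A good event.** For each $h$ and each admissible $k$, each of the following inequalities fails with probability at most $e^{-d}$. The averages are over the steps covered by the $M_k$ blocks.
$$\bar U_k(h)\le\zeta_k+C(\alpha(h)^2+\Delta^2),\qquad\bar F_k(h)\le\zeta_k'+C\alpha(h),\tag{6}$$
$$\tfrac14\operatorname{avg}|\kappa_t(h)|^2\le\bar U_k(h)+\zeta_k+Ck^2\Delta^2,\qquad\operatorname{avg}\phi_t(h)\le2\bar F_k(h)+2\zeta_k'+Ck^2\Delta^2,\tag{7}$$
$$\mathrm{dist}(z^*,h)\le\tfrac1T\textstyle\sum_te_t(h)+\sqrt{d/T}.\tag{8}$$

For the statements about $\bar U_k$, apply the Chernoff bound to the independent blocks, using (1), (2) and (3) with $s=\frac k8\sqrt{d/M_k}$. This choice gives $Ns/k^2+d/(sM_k)=\zeta_k$.

For $\bar F_k$, use $\mathbb Ee^{F_I}\le e^{2\mathbb EF_I}$ and $\mathbb Ee^{-F_I}\le e^{-\mathbb EF_I/2}$. These give $\bar F_k\le2\mathbb E\bar F_k+d/M_k$ and $\mathbb E\bar F_k\le2\bar F_k+2d/M_k$, each with the stated probability. Then apply (4) and (1).

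Inequality (8) is Hoeffding's. There are at most $5T|\mathcal H|$ inequalities, so all hold with probability at least $1-1/T$. We work on this event.

**The value of the linear program.** Let
$$k=\big\lfloor\min\{\rho/\Delta,\ T/(4nd)\}\big\rfloor,\qquad j=\lfloor\rho^{-1/2}\rfloor.$$
Since $T/(4nd)\ge1/\rho$, both lie in $[1,T/(4nd)]$ and are admissible. They satisfy
$$k\Delta\le\rho,\qquad\zeta_k^2\le\frac{Cd}{kT}\le C\rho^4,\qquad j^2\Delta^2\le\rho,\qquad\zeta_j'\le2\beta_j+\frac{Cdj}T\le C\rho.$$
The fractions of steps left uncovered are at most $2nk/T\le2n\rho$ and $2nj/T\le2n\rho$. Hence (7) and Cauchy–Schwarz give, for every $h$,
$$\frac1T\sum_t\big(K|\kappa_t(h)|+\phi_t(h)\big)\le\mathrm{pen}(h)+C\rho.$$
By Lemma 5.1 and (8),
$$\max_h\big[\mathrm{dist}(z^*,h)-\mathrm{pen}(h)\big]\le\frac1T\sum_t\mathrm{OPT}_t+C\rho.$$
The minimizer $z$ satisfies the same inequality. By (6), $\mathrm{pen}(h)\le C(\alpha(h)+\Delta)$. So, for every $h\in\mathcal H$,
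$$\mathrm{dist}(z,y)\le\frac1T\sum_t\mathrm{OPT}_t+C(\rho+\alpha(h))+\frac1T\sum_t\mathbf 1\{h(X_t)\ne y(X_t)\}.$$
The last term has expectation at most $\alpha(h)$, and the bad event contributes at most $1/T\le\Delta$. This proves the bound for finite classes.

**VC classes.** Choose one representative in $\mathcal H$ for each labeling that $\mathcal H$ induces on the odd steps. Run Algorithm 1 with this class on the even steps, and then exchange the roles of odd and even. By Sauer's lemma the class has at most $(T+1)^\nu$ members, and it is independent of the steps that it is used to label. Each subsequence has length at least $T/3$ and drift at most $3\Delta$.

It remains to bound the misspecification, by the usual double-sample argument. Suppose that some $h\in\mathcal H$ agrees with $y$ on all odd steps, although $\sum_{t\text{ odd}}\alpha_t(h)\ge2M$ with $M\ge4$. By Chebyshev's inequality, $h$ makes at least $M$ errors on an independent copy of those steps with probability at least $1/2$. Swapping an example with its own copy preserves the joint law. Random swaps and Sauer's lemma therefore bound the probability that such an $h$ exists by $2(T+2)^\nu2^{-M}$. This is at most $1/T$ for $M=C\nu\ln T=Cd$.

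Outside this event, the representative $h$ of $y$ has $\sum_{t\text{ odd}}\alpha_t(h)\le Cd$. For adjacent steps $t,t'$ we have $\alpha_t(h)^2\le2\alpha_{t'}(h)+2\Delta_{\min(t,t')}^2$. So the root mean square of $\alpha_t(h)$ over the even steps is at most $C(\sqrt{d/T}+\Delta)$. The same holds with odd and even exchanged, and the finite case completes the proof. $\square$

### A.4 Proof of Theorem 5.3

We may again assume $\rho\le1/(4n)$. Since $m\ge1/\rho$, both $k$ and $j$ divide $m$. Moreover,
$$m\le4\max\{\Delta/\rho^3,\ 1/\rho\}\le4\rho^2T/d.$$
Thus the complete epochs cover all but a fraction $8n\rho^2\le1/2$ of the stream, and their number $M$ satisfies $d\le16n\rho^2M$.

**One epoch.** Condition on the steps before epoch $J$. Let $\mathbb E$ average over the data in $J$ and over an independent $h\sim\lambda$. By Lemma 5.1,
$$g_J(h)\le\rho\operatorname{avg}_J\mathrm{OPT}_t+G_1+G_2+G_3,$$
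where
$$\begin{aligned}G_1&=\rho\operatorname{avg}_J\big(\mathbf 1\{\hat y_t\ne h(X_t)\}-e_t(h)\big),\\G_2&=\rho K\operatorname{avg}_J|\kappa_t(h)|-\bar U_J(h)/24,\\G_3&=\rho\big(\operatorname{avg}_J\phi_t(h)-\bar F_J(h)\big).\end{aligned}$$
Let $W_J$ and $W_J'$ be the averages of $V_I^2$ over the $k$-blocks and over the $j$-blocks of $J$.

For each observation, $\hat y_t$ disagrees with no more $\lambda$-mass than $f_t(L_t)$ does, so $\mathbb EG_1\le0$. By (4) and $\beta_j\le C\rho$, we have $\mathbb EG_3\le C(\rho^2+\rho W'_J)$. Both variables lie in $[-\rho,\rho]$, so Hoeffding's lemma gives
$$\ln\mathbb Ee^{3G_1}+\ln\mathbb Ee^{3G_3}\le C(\rho^2+\rho W_J').$$

For $G_2$, fix $h$ and apply (2) with $s=k/(8m)$ to the $m/k$ independent blocks:
$$\ln\mathbb E[e^{3G_2}\mid h]\le\operatorname{avg}_J\Big(3\rho K|\kappa_t(h)|-\tfrac1{32}|\kappa_t(h)|^2\Big)+CW_J+\frac N{64km}\le C(\rho^2+W_J).$$
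Here we used $3\rho Kx-x^2/32\le72K^2\rho^2$ and $km\ge\rho^{-2}$. Hölder's inequality now yields
$$\ln\mathbb Ee^{g_J(h)}\le\rho\operatorname{avg}_J\mathrm{OPT}_t+C(\rho^2+W_J+\rho W_J').\tag{9}$$

**Summing over epochs.** If $\lambda_J$ denotes the weights during $J$, then
$$\max_h\sum_Jg_J(h)\le\ln|\mathcal H|+\sum_J\ln\sum_h\lambda_J(h)e^{g_J(h)}.$$
Take expectations and apply Jensen's inequality, (9) and (1). Since $k\Delta\le\rho$, $\rho j^2\Delta^2\le\rho^2$ and $d\le CM\rho^2$, we get
$$\mathbb E\sum_Jg_J(y)\le\rho\sum_J\operatorname{avg}_J\mathrm{OPT}_t+CM\rho^2.\tag{10}$$
Dividing (3) by $s$ and letting $s\to0$ shows that $\sum_J\mathbb E\bar U_J(y)\le CM\Delta^2$. By (4), $\mathbb E\bar F_J(y)\le\beta_j\le C\rho$. Substituting the definition of $g_J(y)$ in (10) and dividing by $\rho M$ gives $\mathcal E\le C\rho$.

**Littlestone classes.** The standard optimal algorithm of Littlestone (1988) assigns a classifier to each nonempty version space. It has the property that, at any point, the hypotheses that contradict it form a class of smaller Littlestone dimension.

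We use the experts of Ben-David et al. (2009), frozen within epochs. There is one expert for each set $S$ of at most $\nu$ steps, so there are at most $(T+1)^\nu$ experts. Each starts with version space $\mathcal H$ and uses the current classifier throughout an epoch. At the end of the epoch, for each $t\in S$ in it, the expert deletes the hypotheses that agree with that classifier at $X_t$. An expert with an empty version space predicts $1$. We run Algorithm 2 over these experts.

Inequality (9) holds for arbitrary functions fixed at the start of the epoch, so it still applies. On any realized stream, build $S$ recursively by adding the first error in each epoch in which the expert errs. This expert keeps $y$ in its version space, so it errs in at most $\nu$ epochs. In all other epochs its gain equals $g_J(y)$. Since $|g_J|\le1$, its total gain is at least $\sum_Jg_J(y)-2\nu$. Thus (10) holds with $d=\nu\ln T$, and the rest is unchanged. $\square$

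### A.5 Lower Bounds

In each construction we draw the instance at random and bound the average excess error, so we may assume that the algorithm is deterministic.

**A tie in the weighted majority.** Let $p=1/2+\tau$, $q=p^{n-1}+(1-p)^{n-1}$ and $p_0=p^{n-1}/q\in(p,1)$. Let $Q_a$ be the product law with accuracies $(p_0+a,p,\dots,p)$. It is affine in $a$. For $v^*=(1,-1,\dots,-1)$,
$$Q_a(v^*)-Q_a(-v^*)=qa,$$
while $Q_0(v)>Q_0(-v)$ for every other $v$ with $v_1=1$. So for $|a|\le c$ we can write
$$Q_a=G_a+S_a+q|a|\,\delta_{\operatorname{sign}(a)v^*}.\tag{11}$$
Here $S_a(v)=\min\{Q_a(v),Q_a(-v)\}$. The measure $G_a(v)$ equals $Q_a(v)-Q_a(-v)$ if $v_1=1$ and $v\ne v^*$, and is zero otherwise.

The measure $S_a$ is symmetric and has mass $2\,\mathrm{OPT}$. Both $G_a$ and $S_a$ are $C$-Lipschitz in $a$. Their supports do not depend on $a$, and they are at least $c$ on those supports.

Given a sequence $a_t$ and points $x_G,x_S,x_*$, we generate step $t$ as follows. Draw $Z\sim Q_{a_t}$ together with the term of (11) from which it came. Let $X_t$ be the corresponding point, and set $L_t=y(X_t)Z$. Assumptions 2.1–2.3 hold for every such stream.

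**Proposition A.2.** If $|\mathcal H|\ge3$ and $\Delta\le1$, then $R_T^{\rm batch}(\mathcal H,\Delta)\ge c\Delta$ for every $T$.

*Proof.* There are $h,h'\in\mathcal H$ with $h'\ne\pm h$. Let $x_G$ be a point where they agree, and $x_S=x_*$ a point where they differ. Draw $y$ uniformly from $\{h,h'\}$, and draw the $a_t$ independently and uniformly from $\{\pm\epsilon\}$, where $\epsilon=c\Delta$. For small $c$ the drift is at most $\Delta$.

Averaged over $a_t$, the sum of the last two terms of (11) is symmetric. Hence the data are independent of $y$. The error at step $t$ is therefore at least $\frac12\Pr(X_t=x_S)=\mathbb E\,\mathrm{OPT}_t+q\epsilon/2$. $\square$

**Bumps.** For $2\le k\le T$, divide the stream into periods of length $k$. At the $i$-th step of a period let $b_t=\epsilon\min\{i,k-i\}/k$, and let $b_t=0$ on leftover steps. Then $\frac1T\sum_tb_t\ge\epsilon/10$. In period $I$ we take $a_t=\sigma_Ib_t$, where the $\sigma_I$ are independent uniform signs. We require
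$$\epsilon\le ck\Delta,\qquad k\epsilon^2\le c.\tag{12}$$

The first condition makes the drift at most $\Delta$. This remains true if $x_*$ or its label changes between periods, because the last term of (11) vanishes at the end of each period.

In the constructions below, flipping $\sigma_I$ changes the law of each observation in $I$ by $\chi^2$-divergence at most $C\epsilon^2$. By Pinsker's inequality and the second condition,
$$\text{flipping }\sigma_I\text{ changes the law of the observations in }I\text{ by total variation at most }1/2.\tag{13}$$

**Proposition A.3.** For $\Delta\le1$ and $T\ge\Delta^{-2/3}+2$, the minimax excess error is at least $c\Delta^{1/3}$ in each of these settings:

1. batch algorithms under concept drift, when $\mathcal H$ shatters three points;
2. batch algorithms that read only the votes, when $\mathcal H$ contains a nonconstant function;
3. online algorithms with a fixed concept, when $\mathcal H$ is the class of intervals.

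*Proof.* Take $k=\lceil\Delta^{-2/3}\rceil+1$ and $\epsilon=c\Delta^{1/3}$, so that (12) holds.

(1) Let $x_G,x_S,x_*$ be distinct shattered points. Give $x_G$ the label $1$, give $x_S$ a uniformly random label that is constant in time, and give $x_*$ the label $\sigma_I$ during period $I$.

For either value of $\sigma_I$, the last term of (11) produces the observation $(x_*,v^*)$ with probability $qb_t$. All other nonzero probabilities are at least $c$ and change by at most $C\epsilon$. So (13) holds.

The data are independent of the label of $x_S$, so errors at $x_S$ contribute $\mathbb E\,\mathrm{OPT}_t$. Given $X_t=x_*$, the sign $\sigma_I$ is uniform, and by (13) it is guessed wrongly with probability at least $1/4$. Hence the average excess error is at least $\frac q{4T}\sum_tb_t\ge q\epsilon/40$.

(2) In the stream of (1), replace $X_t$ by one of two points at which a fixed $y\in\mathcal H$ takes opposite values, according to the label of $X_t$. This preserves the joint law of labels and votes, and it does not increase the drift.

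(3) Let $y$ equal $1$ exactly on $[u,w]$, where $u$ is uniform in $(0,1)$ and $w$ is independent and uniform in $\{5/2,7/2\}$. Set $x_G=2$ and $x_S=3$. In the $i$-th period, let $x_*$ be the midpoint of the dyadic interval of length $2^{1-i}$ that contains $u$.

The labels $\sigma_I=y(x_*)$ are independent uniform signs, and each $x_*$ is determined by the earlier signs. Conditionally on those earlier signs, the argument of (1) applies to every online prediction in period $I$. $\square$

**Proposition A.4.** Let $d\ge4\log_2T$ and $\Delta\in[1/T,1]$. On $\{0,1\}^d\cup\{x_G\}$, let $\mathcal H_d$ consist of the parities $h_w(x)=(-1)^{\langle w,x\rangle}$, extended by $h_w(x_G)=1$. Then
$$R_T^{\rm batch}(\mathcal H_d,\Delta)\ge c\,\epsilon_0,\qquad\text{where }\epsilon_0=\min\{\Delta^{1/3},(d\Delta/T)^{1/5}\}.$$

*Proof.* By Proposition A.2 we may assume $\epsilon_0\ge2\Delta$. Take $k=\lfloor\epsilon_0/\Delta\rfloor\in[2,T]$ and $\epsilon=c\epsilon_0$. For small $c$, condition (12) holds and $kT\epsilon^4\le c^4d$.

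Let $y=h_w$ with $w$ uniform, and draw $x_S=x_*$ uniformly from the cube at each step. The measures $G_a$ and $B_a=Q_a-G_a$ are affine in $a$. An observation equals $(x_G,v)$ with probability $G_a(v)$, and equals $(x,v)$ with probability $2^{-d}B_a(h_w(x)v)$.

At $a=0$ this law does not depend on $w$. Call it $D_0$, and write $\mathbb E_0$ for expectation under independent draws from it. In general the law has density $1+ag_w\geq c$ with respect to $D_0$, where $\mathbb E_0g_w=0$ and $|g_w|\le C$. In particular, (13) holds for each $w$.

Fix a step $t$ in a period $I$, and let $W$ collect all the other observations. Leftover steps are handled in the same way, with $b_t=0$. Since $B_{a_t}$ has mass $2\,\mathrm{OPT}_t+qb_t$,
$$\Pr(\hat y_t\ne y(X_t))\ge\mathbb E\,\mathrm{OPT}_t+\tfrac12(qb_t-\Gamma),\qquad\Gamma=\mathbb E\big[\hat y_th_w(X_t)\mathbf 1\{X_t\ne x_G\}\big].\tag{14}$$
Let $\bar B_a(v)=(B_a(v)+B_a(-v))/2$ and $\chi=\delta_{v^*}-\delta_{-v^*}$. Then
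$$h_w(x)B_a(h_w(x)v)=h_w(x)\bar B_a(v)+\tfrac{qa}2\chi(v).$$
This splits $\Gamma$ as $\Gamma_1+\Gamma_2$.

The second term is $\Gamma_2=qb_t\,\mathbb E[\sigma_I\psi(W)]$ for a function with $|\psi|\le1$. By (13) and the convexity of total variation, $\Gamma_2\le qb_t/2$.

For the first term, condition on $\sigma_I$, so that $\bar B_{a_t}$ is a fixed measure of mass at most one. Let $\Lambda_w$ be the density of $W$ given $w$ and $\sigma_I$, relative to independent draws from $D_0$. By Cauchy–Schwarz and the orthogonality of parities under uniform $x$, the conditional value of $\Gamma_1$ is at most
$$\mathbb E_x\mathbb E_0\Big|2^{-d}\sum_wh_w(x)\Lambda_w\Big|\le\Big(2^{-d}\max_w\mathbb E_0\Lambda_w^2\Big)^{1/2}.$$

The second moment factors over periods. Put $r_s=b_s^2\,\mathbb E_0g_w^2\le C\epsilon^2\le1$. Period $I$ contributes at most $\prod_s(1+r_s)\le2$. Every other period contributes
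$$\tfrac12\prod_s(1+r_s)+\tfrac12\prod_s(1-r_s)\le\cosh\Big(\sum_sr_s\Big)\le e^{Ck^2\epsilon^4}.$$
Hence $\mathbb E_0\Lambda_w^2\le2e^{CkT\epsilon^4}\le2^{1+d/2}$ for small $c$, and $\Gamma_1\le2^{1/2-d/4}\le2/T$.

Averaging (14) over $t$ gives $R_T^{\rm batch}\ge q\epsilon/40-1/T$. Proposition A.2 gives $1/T\le\Delta\le CR_T^{\rm batch}$. Together these prove the claim. $\square$

### A.6 Proofs of Theorems 6.1 and 6.2

*Theorem 6.1.* The lower bound follows from Propositions A.2 and A.4. For the upper bound, Proposition 4.2 always gives $C\Delta^{1/3}$, which suffices when $d/T\ge\Delta^{2/3}$. Otherwise $\sqrt{d/T}\le(d\Delta/T)^{1/5}$, and Theorem 5.2 gives the claim because $\ln(5T^22^d)\le Cd$. If $T\ge d\Delta^{-3/2}$, then $(d/T)^{1/3}\le(d\Delta/T)^{1/5}$, so Theorem 5.3 gives the online bound. $\square$

*Theorem 6.2.* The upper bounds $C\Delta$ follow from Theorems 5.2 and 5.3 once $T\ge\nu\Delta^{-4}\ln T$, and Proposition A.2 matches them. All the upper bounds $C\Delta^{1/3}$ follow from Proposition 4.2.

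A class of infinite VC dimension shatters $2^d+1$ points for every $d$, so its restriction to such points contains a copy of $\mathcal H_d$. Proposition A.4 with $d=4T$ then gives the lower bound $c\Delta^{1/3}$ in (a). The remaining lower bounds in (b), (c) and (d) are Proposition A.3, since a class with three members contains a nonconstant function. $\square$
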